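# Sharp Matrix Conditions for the Regularization of Stochastic Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Fukushima solve here-and-now stochastic programs with linear complementarity constraints by regularizing the dual of the recourse problem. They obtain feasible limit points under a boundedness assumption. We ask what the scenario matrices $M_1,\dots,M_L\in\Re^{m\times m}$ must satisfy for the method to work, when the upper-level constraints do not involve the lower-level variable. Limit points are feasible for all choices of the other data if and only if $L=1$ and the matrix is copositive, or $L\ge2$ and all the matrices are entrywise nonnegative.

We then consider stochastic linear complementarity problems with $L\ge2$ equally likely scenarios and $\|I-M_\ell\|\le\eta_\ell<1$, and put $\eta^2=\sum_\ell\eta_\ell^2$. For normalized data and a small regularization parameter $\epsilon$, the worst-case error in the optimal value has exact order $\min\{1,\epsilon^{1/3}(1-\eta)^{-2/3}\}$ if $\eta<1$. It does not tend to zero if $\eta\ge1$. With unit recourse prices and fixed rational $\eta_\ell^2$, the same threshold governs complexity. For $\eta<1$ there is a polynomial-time $O(\sqrt m)$-approximation, whose exponent is optimal unless P = NP. For $\eta\ge1$, approximation within $2^{m^C}$ is NP-hard for every constant $C$.

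**Key Words.** stochastic mathematical program with equilibrium constraints, regularization, copositive matrix, convergence rate, hardness of approximation.

**AMS Subject classification.** 90C30, 90C33, 90C15, 90C60

## 1 Introduction

Mathematical programs with equilibrium constraints (MPECs) model decisions that must respect an equilibrium [9]. When the equilibrium data are random and all decisions precede their observation, a recourse variable is needed to restore the equilibrium. This leads to the here-and-now model of [7, 8]:

$$\begin{array}{ll}\text{minimize}& f(x,y)+\sum_{\ell=1}^L p_\ell d^Tz_\ell\\ \text{subject to}& g(x)\le0,\quad h(x)=0,\\ &0\le y\perp w_\ell(x,y)+z_\ell\ge0,\quad z_\ell\ge0,\quad \ell=1,\dots,L.\end{array}\tag{1.1}$$

Here $x\in\Re^n$, $y\in\Re^m$ and $w_\ell(x,y):=N_\ell x+M_\ell y+q_\ell$. The functions $f,g,h$ are continuously differentiable, and the price vector $d$ and the probabilities $p_\ell$ are positive. We assume throughout that $g$ and $h$ do not depend on $y$. When $n=0$ and $f=0$, we call (1.1) a stochastic linear complementarity problem (SLCP).

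Lin and Fukushima [8] add a quadratic term to the dual of each recourse problem and compute stationary points of the resulting smooth programs. They prove that limit points are feasible if the regularized recourse values stay bounded. This assumption concerns the run rather than the data, and the conclusion does not say how small the regularization parameter must be.

One would expect monotonicity of the scenarios to settle both matters. For deterministic MPECs, a P-property gives feasible limit points of the elastic mode method [1]. For other formulations of uncertain complementarity problems, monotonicity gives error bounds [3] or a convex reformulation [13], whatever the number of scenarios. We show that (1.1) behaves differently, and we find the exact conditions.

Section 3 characterizes the matrices for which the boundedness assumption can be dropped. With two or more scenarios, a single negative entry permits an infeasible limit point. For positive definite matrices, that point can be a strict local minimizer of every regularized problem.

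Section 4 gives a rounding step that restores feasibility at a controlled cost under a joint monotonicity condition. It then determines the worst-case regularization error for normalized SLCPs with equally likely scenarios and $\|I-M_\ell\|\le\eta_\ell$. The threshold is $\sum_\ell\eta_\ell^2=1$. Section 5 shows that, for unit prices, this is also the threshold for polynomial-time approximation by any method. For symmetric matrices and equal $\eta_\ell$, it corresponds to the condition number $(\sqrt L+1)/(\sqrt L-1)$, which is $3+2\sqrt2$ for two scenarios.

Some of our tools are classical. Row-by-row selection among several matrices underlies the theory of vertical complementarity problems [4, 12, 14]. The perturbation estimate (4.2) is in the spirit of the Cordes condition for Bellman equations [11]. Penalty estimates from square-root error bounds are familiar from [9]. We know of no earlier necessary conditions or sharp uniform rates for the method of [8], nor of an approximation threshold for (1.1).

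As in [8], $w[i]$ is the $i$th component of $w$. We write $w_+:=\max(w,0)$ and $w_-:=\max(-w,0)$. The vector of ones is $e$, the $i$th unit vector is $e_i$, and $\|\cdot\|$ is the Euclidean or spectral norm. A matrix $M$ is copositive if $v^TMv\ge0$ for all $v\ge0$.

## 2 Preliminaries and Regularization Method

We call $(x,y)$ *feasible* if it extends to a feasible point of (1.1). This means that $g(x)\le0$, $h(x)=0$, $y\ge0$ and

$$y[i]\,w_\ell(x,y)[i]\le0\qquad\text{for all } i,\ell;\tag{2.1}$$

see [8, Theorem 2.2]. The cheapest recourse is then $z_\ell=w_\ell(x,y)_-$. Hence (1.1) minimizes

$$\Phi(x,y):=f(x,y)+\sum_\ell p_\ell\, d^Tw_\ell(x,y)_-$$

over the feasible pairs. Let $V$ be its optimal value.

Writing $\tau=-t$ for the scalar dual variable of [8], the regularized recourse function is

$$Q^\epsilon(y,w):=\max\Big\{(\tau y-u)^Tw-\frac\epsilon2(\tau^2+\|u\|^2)\ \Big|\ 0\le u\le d+\tau y,\ \tau\ge0\Big\}.\tag{2.2}$$

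The regularized problem is

$$\begin{array}{ll}\text{minimize}&F_\epsilon(x,y):=f(x,y)+\sum_\ell p_\ell Q^\epsilon(y,w_\ell(x,y))\\ \text{subject to}& g(x)\le0,\quad h(x)=0,\quad y\ge0,\end{array}\tag{2.3}$$

with optimal value $V_\epsilon$. **Algorithm RA** of [8] chooses $\epsilon_k\downarrow0$ and computes a stationary point $(x^k,y^k)$ of (2.3) with $\epsilon=\epsilon_k$. Every stationary point satisfies

$$0\le y\perp\nabla_yF_\epsilon(x,y)\ge0.\tag{2.4}$$

**Lemma 2.1** *Let $y\ge0$, let $(u,\tau)$ be the maximizer in (2.2), and put $\pi:=\tau y-u$.*

(i) *We have*
$$Q^\epsilon(y,w)=\min_{z\ge0}\Big\{d^Tz+\frac1{2\epsilon}\big(\|(w+z)_-\|^2+(y^T(w+z))_+^2\big)\Big\}.\tag{2.5}$$
*The minimizer $z$ is unique. With $s:=w+z$,*
$$\epsilon u=s_-,\qquad\epsilon\tau=(y^Ts)_+,\qquad0\le z\perp d+\pi\ge0,\tag{2.6}$$
$$s_+=w_+,\qquad z\le w_-,\qquad\epsilon u\le w_-,\qquad\epsilon\tau\le y^Tw_+.\tag{2.7}$$

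(ii) *$Q^\epsilon$ is differentiable at $(y,w)$, with $\nabla_wQ^\epsilon=\pi$ and $\nabla_yQ^\epsilon=\tau s$.*

(iii) *We have*
$$d^Tw_--\epsilon\|d\|^2+\frac{(y^Tw_+)^2}{2\epsilon(1+2\|y\|^2)}\le Q^\epsilon(y,w)\le d^Tw_-+\frac{(y^Tw_+)^2}{2\epsilon}.$$

(iv) *If $y^Tw\ge0$ and $w_-\le(y^Tw)y$, then $z=0$ and $Q^\epsilon(y,w)=(\|w_-\|^2+(y^Tw)^2)/(2\epsilon)$.*

**Proof:** Attach the multiplier $z$ to the constraint $u\le d+\tau y$. Quadratic programming duality gives (2.5), for every $y\in\Re^m$, together with the optimality conditions (2.6). Since $d+\tau y>0$, these conditions force
$$z=\big(-w-\epsilon(d+\tau y)\big)_+.$$
This proves uniqueness and (2.7).

Because $d>0$, the minimizers in (2.5) are locally bounded in $(y,w)$. Danskin's theorem [2] therefore gives (ii).

For the upper bound in (iii), take $z=w_-$. For the lower bound, fix any $\tau'\ge0$ in (2.2). Take $u[i]=d[i]+\tau'y[i]$ where $w[i]<0$, and $u[i]=0$ elsewhere. The objective is then at least
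$$d^Tw_-+\tau'y^Tw_+-\epsilon\|d\|^2-\frac\epsilon2\tau'^2(1+2\|y\|^2),$$
and we maximize over $\tau'$.

Under the assumptions of (iv), $z=0$ satisfies the optimality conditions of (2.5). ∎

It follows that $V_\epsilon\le V$ and

$$\nabla_yF_\epsilon=\nabla_yf+\sum_\ell p_\ell\,(M_\ell^T\pi_\ell+\tau_\ell s_\ell),\tag{2.8}$$

where the subscript refers to $w=w_\ell(x,y)$. Formula (2.14) in the report version of [8] omits the term $\tau_\ell z_\ell$, which arises because the constraints in (2.2) depend on $y$. We use the true gradient (2.8).

The following matrices will give our lower bounds.

**Lemma 2.2** *Let $L\ge2$, let $a\in\Re^L$ be a positive unit vector, and let $0<\lambda<1$. Put*
$$G_\ell:=\lambda a[\ell]\,\big(e_\ell a^T+ae_\ell^T-a[\ell]I\big).$$
*Then $G_\ell$ is symmetric, $G_\ell e_\ell=\lambda a[\ell]a$, $G_\ell a=\lambda a[\ell]e_\ell$ and $\|G_\ell\|=\lambda a[\ell]$. Moreover,*
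$$\sum_\ell a[\ell]\,\big((I-G_\ell)v\big)[\ell]=(1-\lambda)a^Tv\qquad\forall v\in\Re^L.\tag{2.9}$$

**Proof:** The symmetric matrix in parentheses exchanges the unit vectors $e_\ell$ and $a$. It acts as $-a[\ell]I$ on their orthogonal complement, so its norm is one. Identity (2.9) follows from $(G_\ell v)[\ell]=\lambda a[\ell]a^Tv$. ∎

## 3 Feasibility Analysis

Our first result says exactly when feasibility needs no assumption on the run.

**Theorem 3.1** *For given $M_1,\dots,M_L$, the following statements are equivalent.*

(i) *For every choice of the other data in (1.1), every accumulation point of every sequence generated by Algorithm RA is feasible.*

(ii) *Either $L=1$ and $M_1$ is copositive, or $L\ge2$ and every entry of every $M_\ell$ is nonnegative.*

*If (ii) fails, there is an SLCP with these matrices and an infeasible point $y^*$ that is stationary for (2.3) for every $\epsilon>0$. If the matrices are also positive definite, $y^*$ can be chosen to be the unique minimizer of every such problem on one fixed neighborhood.*

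**Proof:** Assume (ii), and let $(x^k,y^k)\to(x,y)$ along a subsequence. By (2.7), the quantities $\epsilon_k\tau_\ell^k$, $\epsilon_ku_\ell^k$ and $s_\ell^k$ are bounded. Passing to a further subsequence, call their limits $\tau_\ell$, $u_\ell$ and $s_\ell$. From (2.6) and (2.7),
$$u_\ell=(s_\ell)_-,\quad\tau_\ell=(y^Ts_\ell)_+,\quad\pi_\ell:=\tau_\ell y-u_\ell\ge0,\quad(s_\ell)_+=w_\ell(x,y)_+.$$
Multiplying (2.8) by $\epsilon_k$ and using (2.4), we obtain
$$\sum_\ell p_\ell\,(M_\ell^T\pi_\ell+\tau_\ell s_\ell)[i]=0\qquad\text{whenever }y[i]>0.\tag{3.1}$$

If the matrices are nonnegative, take the inner product with $y$. This gives $\sum_\ell p_\ell(\pi_\ell^TM_\ell y+\tau_\ell^2)=0$, so every $\tau_\ell$ vanishes.

If $L=1$, take the inner product with $\pi_1$, which vanishes outside the support of $y$. This gives
$$\pi_1^TM_1\pi_1+\tau_1(\tau_1^2+\|u_1\|^2)=0,$$
and copositivity yields $\tau_1=0$.

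In both cases $\pi_\ell\ge0$ now forces $u_\ell=0$. Hence $s_\ell=w_\ell(x,y)_+$ and $y^Ts_\ell=0$, which is (2.1). Thus (i) holds.

Next assume that (ii) fails. For an index set $S$ and a positive vector $y\in\Re^S$, define
$$\Gamma_\ell(w):=M_{\ell,S}^T\big((y^Tw)y-w_-\big)+(y^Tw)w,\qquad w\in\Re^S,$$
where $M_{\ell,S}$ is the principal submatrix on $S$. After relabeling the scenarios, we will find $S$, $y$, a set $\Lambda=\{1\}$ or $\{1,2\}$, and vectors $w_\ell$ and weights $p_\ell>0$ for $\ell\in\Lambda$, such that
$$y^Tw_\ell>0,\qquad(w_\ell)_-<(y^Tw_\ell)y,\qquad\sum_{\ell\in\Lambda}p_\ell\Gamma_\ell(w_\ell)=0.\tag{3.2}$$

*Case 1: $M_1$ is not copositive.* Choose $\xi\ge0$ with $\xi^TM_1\xi<0$, and restrict it to its support $S$. Put $r:=M_{1,S}^T\xi$ and $y:=\xi+r_+/b$. For large $b>0$,
$$-y^Tr=-\xi^Tr-\|r_+\|^2/b>0.$$
Rescale $\xi$ so that this number equals $b$. For $w_1:=-r$ we then have $y^Tw_1=b$ and $by-(w_1)_-=b\xi>0$. Also $\Gamma_1(w_1)=br-br=0$, so (3.2) holds.

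*Case 2: all matrices are copositive, $L\ge2$, and $M_1$ has a negative entry.* That entry is off the diagonal, say in position $(1,2)$. Let $S=\{1,2\}$. Choose $y>0$ with $(M_{1,S}y)[1]<0$. Then choose $\xi=(y[1],\delta)^T$ with $0<\delta<y[2]$ and $\xi^TM_{1,S}y<0$. The vector $r:=M_{1,S}^T\xi$ satisfies $y^Tr<0$.

Multiplying $y$ and $\xi$ by a large common factor, we may assume that $r/(y^Tr)$ lies in the bounded open segment
$$\Sigma:=\{\sigma\in\Re^2\mid y^T\sigma=1,\ \sigma>-y\}.$$
Let $\sigma_1\in\Sigma$ be the point with $\sigma_1[2]=\xi[2]-y[2]$. Then $y-(\sigma_1)_-=\xi$, and so
$$\Gamma_1(t\sigma_1)=t(r+t\sigma_1),\qquad t>0.$$
Take $w_1:=t\sigma_1$ with $t$ so small that $y^T\Gamma_1(w_1)<0$ and $\hat\sigma:=\Gamma_1(w_1)/(y^T\Gamma_1(w_1))\in\Sigma$.

As $T\to\infty$, we have $\Gamma_2(T\sigma)/T^2\to\sigma$ uniformly on $\Sigma$. For large $T$, therefore, $y^T\Gamma_2(T\sigma)>0$, and the continuous map
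$$\sigma\mapsto\Gamma_2(T\sigma)/(y^T\Gamma_2(T\sigma))$$
into the line $y^T\sigma=1$ is uniformly close to the identity. By the intermediate value theorem, it takes the value $\hat\sigma$ at some $\sigma_2\in\Sigma$. For $w_2:=T\sigma_2$, the vectors $\Gamma_1(w_1)$ and $\Gamma_2(w_2)$ point in opposite directions. Suitable weights now give (3.2).

In either case, extend $y$ by zeros to $y^*\in\Re^m$. For $\ell\in\Lambda$, extend $w_\ell$ by large positive entries. For $\ell\notin\Lambda$, set $w_\ell:=0$ and choose any $p_\ell>0$. Normalize the weights, take any $d>0$, and put $q_\ell:=w_\ell-M_\ell y^*$.

By Lemma 2.1(iv) and (2.8), $\epsilon\nabla F_\epsilon(y^*)$ is independent of $\epsilon$. It vanishes on $S$ by (3.2). It is positive outside $S$ because of the terms $(y^Tw_\ell)w_\ell$. Thus $y^*$ is stationary for every $\epsilon$. It is infeasible because $y^Tw_1>0$.

Finally, let the matrices be positive definite. For $\ell\in\Lambda$, Lemma 2.1(iv) applies on a neighborhood of $y^*$ in $\Re^m_+$ that does not depend on $\epsilon$. There $y^Tw_\ell(y)$ is positive and strictly convex. Hence the part of $F_\epsilon$ indexed by $\Lambda$ is strictly convex, with minimizer $y^*$. The other terms are nonnegative and vanish at $y^*$. This proves the last assertion. ∎

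For example, the method can be trapped at an infeasible local minimizer when
$$M_1=M_2=\begin{pmatrix}1&-\delta\\-\delta&1\end{pmatrix},\qquad0<\delta<1,$$
however small $\delta$ is. Near the trap, the bound $u\le d+\tau y$ in (2.2) is inactive. The recourse prices then drop out, and decreasing $\epsilon$ only rescales a convex least-squares residual built from the infeasibility and the complementarity gap, the quantities used in [10].

## 4 Convergence Analysis

A joint form of monotonicity allows an iterate to be repaired. Define
$$\mu:=\min_{\|v\|=1}\sum_i\min_\ell\ v[i]\,(M_\ell v)[i].\tag{4.1}$$
If all scenarios share one positive definite matrix, then $\mu>0$.

In general, put $A_\ell:=I-M_\ell$, and suppose that $\|A_\ell\|\le\eta_\ell$. Let $\eta:=(\sum_\ell\eta_\ell^2)^{1/2}$ and $X_i(v):=(\sum_\ell(A_\ell v)[i]^2)^{1/2}$. Since $|(A_\ell v)[i]|\le X_i(v)$, we obtain
$$\sum_iX_i(v)^2\le\eta^2\|v\|^2,\qquad\mu\ge1-\eta.\tag{4.2}$$

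Fix $x$, and let $W(y):=\max_\ell w_\ell(x,y)$, taken componentwise. The difference $W(y+v)[i]-W(y)[i]$ lies between the least and the greatest of the numbers $(M_\ell v)[i]$. Hence $W$ is strongly monotone with modulus $\mu$ when $\mu>0$. In that case, for each $y\ge0$, the variational inequality
$$0\le\hat y\le y,\qquad(y'-\hat y)^TW(\hat y)\ge0\quad\text{for all }0\le y'\le y\tag{4.3}$$
has a unique solution $\hat y$ [5]. We call it the *rounding* of $y$.

**Theorem 4.1** *Suppose that $\mu>0$. Let $(x,y)$ satisfy the constraints of (2.3), with $\|y\|\le R$. Let $K$ be a Lipschitz constant of $\Phi(x,\cdot)$ on $\{y'\ge0\mid\|y'\|\le R\}$, and put $B:=(1+2R^2)\sum_\ell1/p_\ell$. Then $(x,\hat y)$ is feasible, and*
$$\Phi(x,\hat y)\le F_\epsilon(x,y)+K^{4/3}\Big(\frac{B\epsilon}{\mu^2}\Big)^{1/3}+\epsilon\|d\|^2.$$

**Proof:** By (4.3), $\hat y[i]>0$ implies $W(\hat y)[i]\le0$. This is (2.1).

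Put $r:=\|y-\hat y\|$ and $\varphi_\ell:=y^Tw_\ell(x,y)_+$. Strong monotonicity and (4.3) with $y'=y$ give
$$\mu r^2\le(y-\hat y)^TW(y)\le y^TW(y)_+\le\sum_\ell\varphi_\ell.$$
Moreover, $(\sum_\ell\varphi_\ell)^2\le(\sum_\ell1/p_\ell)\sum_\ell p_\ell\varphi_\ell^2$. Lemma 2.1(iii) therefore yields
$$F_\epsilon(x,y)\ge\Phi(x,\hat y)-Kr+\frac{\mu^2r^4}{2B\epsilon}-\epsilon\|d\|^2.$$
Minimizing the right-hand side over $r\ge0$ completes the proof. ∎

We next show that both exponents and the condition $\eta<1$ are sharp. Fix $L\ge2$ and $\eta_1,\dots,\eta_L\in(0,1)$. Let $\mathcal C$ be the class of SLCPs, in all dimensions $m$, with
$$p_\ell=1/L,\qquad\|I-M_\ell\|\le\eta_\ell\qquad(\ell=1,\dots,L).$$
Every scenario matrix in this class is positive definite. Let $\mathcal C_1$ be the subclass with $\|d\|\le1$ and $\|q_\ell\|\le1$ for all $\ell$. Put
$$\Delta(\epsilon):=\begin{cases}\min\{1,\ \epsilon^{1/3}(1-\eta)^{-2/3}\},&\eta<1,\\1,&\eta\ge1.\end{cases}$$

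**Theorem 4.2** *Let $0<\epsilon\le r_0:=1/(4\sqrt L)$.*

(i) *There is a constant $C_L$, depending only on $L$, such that*
$$\frac{\Delta(\epsilon)}{8\sqrt L}\le\sup_{\mathcal C_1}\,(V-V_\epsilon)\le C_L\,\Delta(\epsilon).$$

(ii) *There is an instance in $\mathcal C_1$, with symmetric matrices and $m=L$, for which every stationary point of (2.3) has distance at least $c\,\Delta(\epsilon)$ from the feasible set. Here $c>0$ depends only on $L$ and $\min_\ell\eta_\ell/\eta$.*

**Proof:** The point $y=0$ is feasible, so $0\le V_\epsilon\le V\le1$ on $\mathcal C_1$. This gives the upper bound when $\Delta(\epsilon)=1$.

Let $\eta<1$. Some scenario has $\eta_\ell\le1/\sqrt2$. For this scenario and $\|y\|\ge11$, we have $y^Tw_\ell(y)\ge\|y\|^2/5$. Lemma 2.1(iii) then gives $F_\epsilon(y)\ge\|y\|^2/(150L)-1$. Thus $F_\epsilon(y)\le V$ implies $\|y\|\le R:=\sqrt{300L}$. Theorem 4.1, with $K=2$ and $\mu\ge1-\eta$, now gives the upper bound in (i).

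For the lower bounds, use Lemma 2.2 with $a[\ell]:=\eta_\ell/\eta$. Take $\lambda:=\eta$ if $\eta<1$, and $\lambda:=1-\sqrt\epsilon$ otherwise. Consider the instance
$$M_\ell:=I-G_\ell,\qquad q_\ell:=-(e-e_\ell)/\sqrt L,\qquad d:=a,$$
which belongs to $\mathcal C_1$. Put
$$\omega_\ell:=w_\ell(y)[\ell]=y[\ell]-\lambda a[\ell]a^Ty.$$
At a feasible point, $\omega_\ell\le0$ for every $\ell$, whether or not $y[\ell]$ is positive. By (2.9), the only feasible point is $y=0$.

Take $y=ta$ with $t:=\min\{2r_0,\ (\epsilon/(1-\lambda)^2)^{1/3}\}$. Then $\omega_\ell=(1-\lambda)ta[\ell]$, and $w_\ell(y)[i]=ta[i]-1/\sqrt L<0$ for $i\ne\ell$. By Lemma 2.1(iii),
$$V_\epsilon\le V-\Big(1-\frac1L\Big)t+\frac{(1-\lambda)^2t^4}{2L\epsilon}\le V-\frac t4.$$
Since $t\ge\Delta(\epsilon)/(2\sqrt L)$, this proves (i).

For (ii), let $y$ be stationary, and suppose that $\|y\|\le r_0$. For $i\ne\ell$ we have $w_\ell(y)[i]\le-2r_0$. By (2.7), $\epsilon\tau_\ell\le2r_0^2$, and hence $\epsilon(d[i]+\tau_\ell y[i])<2r_0$. It follows that
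$$z_\ell[i]>0,\qquad\pi_\ell[i]=-a[i],\qquad s_\ell[i]<0\qquad(i\ne\ell).$$
Define $b[\ell]:=\pi_\ell[\ell]$, so that $b\ge-a$ and $\pi_\ell=-a+(a[\ell]+b[\ell])e_\ell$. Lemma 2.2 gives
$$\sum_\ell M_\ell^T\pi_\ell=b-(L-1+\lambda a^Tb)\,a.$$
Thus (2.4) and (2.8) imply
$$b[j]+\tau_js_j[j]\ge(L-1+\lambda a^Tb)\,a[j]>0\qquad\text{for every }j.\tag{4.4}$$

If $\omega_j\le0$, then $\tau_j=0$ by (2.7), and $b[j]\le0$. This contradicts (4.4). Hence $\omega_j>0$ for every $j$, and
$$s_j[j]=\omega_j,\qquad b[j]=\tau_jy[j],\qquad\epsilon\tau_j\le y[j]\omega_j.$$
By (2.9), $\sum_ja[j]\omega_j\le(1-\lambda)\|y\|$. In particular, $\omega_j\le(1-\lambda)\|y\|/a_{\min}$, where $a_{\min}:=\min_ja[j]$. Multiplying (4.4) by $a[j]$ and summing, we obtain
$$1\le\sum_ja[j]\tau_j\big((1-\lambda)y[j]+\omega_j\big)\le\frac{2(1-\lambda)^2\|y\|^3}{\epsilon\,a_{\min}}.$$
This proves (ii) with $c=\min\{r_0,(a_{\min}/2)^{1/3}\}$. ∎

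## 5 Complexity Analysis

We now show that the threshold $\eta=1$ is a property of the model itself. Consider the instances in $\mathcal C$ with rational data and $d=e$. An $\alpha$-approximation is a feasible point $y$ with $\Phi(y)\le\alpha V$.

**Theorem 5.1** *Fix $L\ge2$ and $\eta_1,\dots,\eta_L\in(0,1)$ with rational squares.*

(i) *If $\eta<1$, a $\big(1+2\sqrt{2m/(1-\eta^2)}\big)$-approximation can be computed in polynomial time.*

(ii) *If $\eta<1$, finding an $m^{1/2-\delta}$-approximation is NP-hard for every fixed $0<\delta<1/2$.*

(iii) *If $\eta\ge1$, finding a $2^{m^C}$-approximation is NP-hard for every fixed $C$.*

*Both hardness statements hold for symmetric matrices.*

**Proof:** We begin with (i). By (4.2), the map
$$y\mapsto(y-W(y))_+=\big(\min_\ell(A_\ell y-q_\ell)\big)_+$$
is a contraction with modulus $\eta$. Its fixed point $\bar y$ satisfies $0\le\bar y\perp W(\bar y)\ge0$, so it is feasible.

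The positive components of $\bar y$ solve a linear system whose rows are selected from the $M_\ell$. This system is nonsingular because $\mu>0$. Hence $\bar y$ has polynomial encoding length. Polynomially many iterations of the contraction, followed by continued-fraction rounding [6], compute it exactly.

Let $y$ be any feasible point. Put $v:=\bar y-y$, $z_\ell:=w_\ell(y)_-$ and $\bar z:=L^{-1}\sum_\ell z_\ell$. We estimate each nonzero component of $v$.

If $v[i]>0$, then $w_\ell(\bar y)[i]\le0$ for all $\ell$. Therefore $v[i]\le z_\ell[i]+(A_\ell v)[i]$. Averaging over $\ell$ and applying the Cauchy–Schwarz inequality twice gives
$$v[i]^2\le\big(\bar z[i]+X_i(v)/\sqrt L\big)^2\le\frac{\bar z[i]^2}{1-1/L}+X_i(v)^2.$$

If $v[i]<0$, then $w_\ell(y)[i]\le0$ for all $\ell$, while $w_\ell(\bar y)[i]\ge0$ for some $\ell$. For that scenario, $v[i]\ge(A_\ell v)[i]$, so $v[i]^2\le X_i(v)^2$.

Summing and using (4.2), we find
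$$(1-\eta^2)\|v\|^2\le2\|\bar z\|^2\le2\Phi(y)^2.$$
Since $\Phi$ is Lipschitz with constant $2\sqrt m$, assertion (i) follows.

For (ii) and (iii), we reduce from 3-SAT. Take a formula with $J$ clauses, an integer $\nu\ge1$, and a positive rational vector $b\in\Re^L$ with $b[\ell]\le\eta_\ell$ and $\lambda:=\|b\|^2<1$. For $a:=b/\|b\|$, the matrices $G_\ell$ of Lemma 2.2 are rational, and $\|G_\ell\|=\sqrt\lambda\,b[\ell]$. Put
$$\beta:=\frac{b[2]}{2J},\qquad R:=\Big\lceil\frac\nu{1-\lambda}\Big\rceil,\qquad\zeta_0:=b[1]\sqrt{\frac{1-\lambda}{6J}},$$
and choose a rational $\zeta\in[\zeta_0/2,\zeta_0]$ of polynomial encoding length.

*Construction.* There is one *logical* coordinate for each Boolean variable $\xi$, and one for each occurrence $o$ of a literal in a clause. Write $\xi(o)$ for the variable of $o$. Let $\sigma_o=1$ for a positive literal and $\sigma_o=-1$ for a negative one. Each clause also has a *block* of coordinates $(i,j)$, with $1\le i\le L$ and $1\le j\le\nu^2$. Thus $m\le6J+JL\nu^2$.

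The symmetric matrices $A_\ell=I-M_\ell$ have only the following nonzero entries.

- On each clause block, $A_\ell$ equals $G_\ell\otimes(ee^T/\nu^2)$.
- In $A_1$, the entry joining an occurrence $o$ to each coordinate $(1,j)$ of its clause is $\zeta/\nu$.
- In $A_2$, the entry joining $o$ to $\xi(o)$ is $\sigma_o\beta$.

The logical block of $A_2$ has norm at most $\beta\sqrt{3J}\le b[2]$. The off-diagonal block $E$ of $A_1$ satisfies
$$\|E\|^2\le3J\zeta^2\le b[1]^2(1-\sqrt\lambda).$$
Splitting a vector $v$ into its logical part $v'$ and its clause part $v''$, we get
$$|v^TA_1v|\le\sqrt\lambda\,b[1]\|v''\|^2+b[1]\|v'\|^2+\frac{\|E\|^2}{b[1]}\|v''\|^2\le b[1]\|v\|^2.$$
Hence $\|A_\ell\|\le b[\ell]$ for every $\ell$.

Let $y^\circ$ equal $0$ on the logical coordinates and $R$ on the clause blocks. Write $v:=y-y^\circ$, and choose $q_\ell$ so that $w_\ell(y)=M_\ell v+r_\ell$, with $r_\ell$ as follows.

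- On the logical coordinates, $r_\ell$ equals $-3$, except that $r_2[o]=\sigma_o\beta$.
- On the clause blocks, $r_\ell$ equals $0$, except that $r_1[(1,j)]=\beta\zeta/\nu$.

In particular,
$$w_2(y)[o]=y[o]-\sigma_o\beta\,(y[\xi(o)]-1).\tag{5.1}$$

*Satisfiable formulas.* Fix a satisfying assignment. Set $y[\xi]=2$ for true variables and $y[\xi]=0$ for false ones. In each clause, set $y[o]=\beta$ for exactly one true occurrence and $y[o]=0$ for the others. Set $v=0$ on the clause blocks.

Then every $w_\ell$ vanishes on the clause blocks. The rows (5.1) vanish when $y[o]>0$ and equal $\pm\beta$ otherwise. All other logical rows take values in $[-4,0]$. The point is therefore feasible, and
$$V\le24J.\tag{5.2}$$

*Unsatisfiable formulas.* Let $y$ be feasible, and declare $\xi$ true exactly when $y[\xi]>1$. By (2.1) and (5.1), $y[o]>0$ implies that the literal $o$ is true. Some clause therefore has $y[o]=0$ for all its occurrences. Restrict all vectors to the block of this clause. There $w_2=(I-G_2\otimes(ee^T/\nu^2))v$, and we put $z:=(w_2)_-$.

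Suppose first that $y$ has a zero component in the block, so that $\|v\|\ge R$. Since $y^T(w_2+z)=0$, we have $v^T(w_2+z)=-Re^T(w_2+z)\le0$. Hence
$$(1-b[2])\|v\|^2\le v^Tw_2\le\|v\|\,\|z\|,$$
and $e^Tz\ge(1-b[2])R$.

Otherwise $y>0$ on the block, and $w_\ell\le0$ there for all $\ell$. Let $\bar v[i]$ be the average of $v[(i,j)]$ over $j$. Average the rows $(\ell,j)$ of scenario $\ell$, multiply by $a[\ell]$, and sum over $\ell$. By (2.9),
$$(1-\lambda)a^T\bar v\le-a[1]\beta\zeta/\nu.$$
Since $z=-w_2$ in this case,
$$e^Tz\ge\nu^2\|(I-G_2)\bar v\|\ge(1-b[2])\,\frac{a[1]\beta\zeta\nu}{1-\lambda}.$$

By the choice of $R$, the last lower bound holds in both cases. Also $\Phi(y)\ge e^Tz/L$. Comparing with (5.2), the ratio between the bounds for unsatisfiable and satisfiable formulas is at least
$$\frac{c\,\nu}{J^{5/2}\sqrt{1-\lambda}},\qquad c:=\frac{(1-b[2])\,a[1]\,b[1]\,b[2]}{96\sqrt6\,L}.\tag{5.3}$$

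For (ii), fix $b$ and take $\nu=J^D$. Then $m=O(J^{2D+1})$, while (5.3) has order $J^{D-5/2}$. For a sufficiently large constant $D$ and all large $J$, this exceeds $m^{1/2-\delta}$.

For (iii), take $\nu=1$ and $\theta:=2^{-J^D}$. In polynomial time, choose a rational $b$ with
$$(1-2\theta)\eta_\ell/\eta\le b[\ell]\le(1-\theta)\eta_\ell/\eta.$$
Then $b[\ell]\le\eta_\ell$ and $0<1-\lambda\le4\theta$, and $c$ stays bounded away from zero as $J$ grows. Now $m=O(J)$, so (5.3) exceeds $2^{m^C}$ for a sufficiently large constant $D$ and all large $J$. ∎

## 6 Conclusions

We have determined when the regularization method of [8] has only feasible limit points, assuming that the upper-level constraints do not involve $y$. The condition is copositivity for one scenario and entrywise nonnegativity for several. For SLCPs with equally likely scenarios and $\|I-M_\ell\|\le\eta_\ell$, the condition $\sum_\ell\eta_\ell^2<1$ is necessary and sufficient for uniform convergence of the optimal values on normalized data. Unless P = NP, it also marks the boundary of polynomial-time approximability for unit prices.

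The construction in Theorem 3.1 chooses the probabilities. The corresponding classification for a prescribed probability vector remains open.
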